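# The central limit theorem and the rate of convergence for the empirical Wasserstein distance in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an integrable random vector in $\mathbb R^2$ with law $\mu$ and empirical measures $\mu_n$, and let $d_1$ be the $L_1$-Wasserstein distance. Let $\Lambda(\mu)$ be the supremum of $\operatorname{tr}[(\operatorname{Cov}F(X))^{1/2}]$ over all 1-Lipschitz maps $F$ from the plane into Euclidean spaces. We prove that $\Lambda(\mu)<\infty$ is necessary and sufficient for $\sqrt n\,d_1(\mu_n,\mu)$ to converge in law, and also for the unit ball of Lipschitz functions to be $\mu$-Donsker. We also determine $\mathbb E d_1(\mu_n,\mu)$ within universal constants, for every such $\mu$ and every $n$. No density, regularity or higher moment is assumed. The lower bounds are proved only in the plane.

*AMS subject classifications.* 60F17, 60B12, 49Q22.

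*Key words and phrases.* Empirical processes, Wasserstein distance, optimal matching, Donsker classes, effective resistance.

## 1. Introduction

Let $\mathscr L$ be the set of 1-Lipschitz functions $u:\mathbb R^2\to\mathbb R$ with $u(0)=0$. For a signed measure $m$ with finite first moment put $\|m\|=\sup_{u\in\mathscr L}\int u\,dm$. The Wasserstein distance between two laws with finite first moments is

$$d_1(\mu,\nu)=\inf\{\mathbb E|X-Y|:\ X\sim\mu,\ Y\sim\nu\}=\|\mu-\nu\|.\tag{1.1}$$

If $X,X_1,X_2,\dots$ are i.i.d. and integrable with law $\mu$, and $\mu_n=n^{-1}\sum_{i\le n}\delta_{X_i}$, then $d_1(\mu_n,\mu)\to0$ a.s. We answer two questions about this convergence: for which planar laws it is accompanied by a $\sqrt n$ limit theorem, and what its rate is in general.

For $\mu$ on $[0,1)^2$ set

$$D_k(\mu)=2^{-k}\sum_Q\sqrt{\mu(Q)},\tag{1.2}$$

where $Q$ runs over the dyadic squares of side $2^{-k}$. This sequence is nonincreasing. Throughout, $C$ and $c$ are positive universal constants whose values may change. We first collect the known results closest to ours.

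**THEOREM 1.1.** (a) [del Barrio, Giné and Matrán (1999), Theorem 2.1] *If $X$ is real and integrable, then $\sqrt n\,d_1(\mu_n,\mu)$ is stochastically bounded if and only if $\int_0^\infty\sqrt{\Pr\{|X|>t\}}\,dt<\infty$. In that case it converges in law.*

(b) [Ajtai, Komlós and Tusnády (1984), Talagrand (1992)] *For $\mu$ on $[0,1)^2$ and $n\ge2$, $\mathbb Ed_1(\mu_n,\mu)\le C\sqrt{(\log n)/n}$. This order is attained by the uniform law.*

(c) [Dudley (1969); see also Fournier and Guillin (2015), Weed and Bach (2019)] *For $\mu$ on $[0,1)^2$, $\sqrt n\,\mathbb Ed_1(\mu_n,\mu)\le C\sum_{k\ge0}D_k(\mu)$.*

On the line, Giné and Zinn (1986) also characterized the Donsker property of bounded Lipschitz functions, and Bobkov and Ledoux (2019) give the order of the mean for every law. Part (a) rests on the fact that $d_1$ is an $L_1$ norm on the line. The planar norm does not embed in $L_1$ [Naor and Schechtman (2007)].

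In two dimensions, precise results exist for regular laws. For the uniform law on the torus even the asymptotic constant is known [Armegioiu, Goldman, Grotto and Trevisan (2026)]. Limit laws are available when the Donsker property can be verified [Hundrieser, Klatt, Munk and Staudt (2024)]. We know of no published counterpart of (a), or of the two-sided bound on the mean, for arbitrary planar laws.

The integral in (a) will be replaced by

$$\Lambda(\mu)=\sup\Big\{\operatorname{tr}\big[(\operatorname{Cov}F(X))^{1/2}\big]:\ m\ge1,\ F:\mathbb R^2\to\mathbb R^m\text{ 1-Lipschitz}\Big\},\tag{1.3}$$

with $\Lambda(\mu)=\infty$ if $\mathbb E|X|^2=\infty$. For a finitely supported law, $\Lambda$ is the value of a convex program whose dual is a problem on electrical networks (Remark 2.1). Our results, for integrable laws on $\mathbb R^2$, are the following.

1. Stochastic boundedness of $\sqrt n\,d_1(\mu_n,\mu)$, its convergence in law, and the Donsker property of $\mathscr L$ are each equivalent to $\Lambda(\mu)<\infty$ (Theorem 2.1).
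2. For all $n$, $\mathbb Ed_1(\mu_n,\mu)$ is within universal constants of $\inf_\nu\{d_1(\mu,\nu)+\Lambda(\nu)/\sqrt n\}$ (Theorem 2.2).
3. On the unit square, $\sum_k D_k/\sqrt k<\infty$ is sufficient for the limit theorem and $\sup_k\sqrt kD_k<\infty$ is necessary. No condition on the $D_k$ alone is both (Section 5).

The upper bounds are elementary. They are a dual form of the ellipsoid method for matchings [Talagrand (2021), Chapter 4]. The work lies in the lower bound, Theorem 2.3, which occupies Sections 3 and 4.

If $F$ is as in (1.3) and $g$ is a standard Gaussian vector, then $\langle F,g\rangle$ is Lipschitz in mean square. We must make it Lipschitz pathwise while keeping its correlation with the noise. For the uniform law this can be done by a stopping rule, as in Ajtai, Komlós and Tusnády (1984), or by Lipschitz truncation, as in Ambrosio, Stra and Trevisan (2019). Both methods sacrifice a set of small area, and a general $\mu$ may be carried by that set.

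We use both devices and add two more. First, at selected scales the gradient is projected onto an approximate tangent plane of the graph of $F$. Its second moment then telescopes to the dimension of that plane, at every location. Second, we average truncations over many thresholds, which makes the resulting errors square summable.

## 2. The central limit theorem and the order of the mean

We regard $\mathbb G_n=\sqrt n(\mu_n-\mu)$ as a random element of the separable closed subspace of $\ell_\infty(\mathscr L)$ spanned by the point masses.

**THEOREM 2.1.** *For a probability measure $\mu$ on $\mathbb R^2$ with finite first moment, the following are equivalent:*

(a) $\Lambda(\mu)<\infty$;

(b) *$\mathbb G_n$ converges in law in this space to a Gaussian element $\mathbb G_\mu$, that is, $\mathscr L$ is $\mu$-Donsker;*

(c) *the sequence $\sqrt n\,d_1(\mu_n,\mu)$ is stochastically bounded.*

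*When they hold, $\sqrt n\,d_1(\mu_n,\mu)\to_d\|\mathbb G_\mu\|$ with convergence of means, and*

$$c\Lambda(\mu)\le\mathbb E\|\mathbb G_\mu\|\le\Lambda(\mu).$$

**THEOREM 2.2.** *For a probability measure $\mu$ on $\mathbb R^2$ with finite first moment, let*

$$\rho_n(\mu)=\inf_\nu\Big\{d_1(\mu,\nu)+\frac{\Lambda(\nu)}{\sqrt n}\Big\},$$

*the infimum being over finitely supported probability measures on $\mathbb R^2$. Then, for all $n\ge1$,*

$$c\,\rho_n(\mu)\le\mathbb Ed_1(\mu_n,\mu)\le2\rho_n(\mu).$$

Both theorems follow from one inequality. Let $\mu$ be a finitely supported positive measure, let $g$ be a standard Gaussian vector in $L_2(\mu)$, and put $\xi(u)=\int ug\,d\mu$. For a map $G:\mathbb R^2\to L_2(\mu)$ define

$$\operatorname{tr}G=\mathbb E\,\xi(\langle G,g\rangle)=\sum_e\int e(x)\langle G(x),e\rangle\,d\mu(x)=\int G(x)(x)\,d\mu(x),$$

where $e$ runs over any orthonormal basis. Set

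$$S(\mu)=\mathbb E\sup_{u\in\mathscr L}\xi(u),\qquad T(\mu)=\sup\{\operatorname{tr}G:\ G\text{ 1-Lipschitz},\ G(0)=0\}.$$

**THEOREM 2.3.** *For every finitely supported positive measure $\mu$ on $\mathbb R^2$, $T(\mu)\le CS(\mu)$.*

We assume this for the rest of the section. Suppose $\mathbb E|X|^2<\infty$, and let $L_2^0(\mu)$ be the space of centered square integrable functions. The trace in (1.3) is the nuclear norm of the operator $a\mapsto\langle a,F-\mathbb EF(X)\rangle$. The singular value decomposition therefore gives

$$\Lambda(\mu)=\sup\sum_{b=1}^m\int e_bF_b\,d\mu,\tag{2.1}$$

the supremum being over orthonormal systems $e_1,\dots,e_m$ in $L^0_2(\mu)$ and 1-Lipschitz maps $F=(F_1,\dots,F_m)$. For a closed subspace $E\subset L_2^0(\mu)$, let $\Lambda(E)$ be the same supremum with all $e_b\in E$, and let $\Pi_E$ be the orthogonal projection of $L_2(\mu)$ onto $E$.

**LEMMA 2.4.** *If $\mathbb E|X|^2<\infty$ and $E$ has finite codimension in $L_2^0(\mu)$, then*

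$$\mathbb E\sup_{u\in\mathscr L}\mathbb G_n(\Pi_Eu)\le\Lambda(E).$$

*In particular, $\sqrt n\,\mathbb Ed_1(\mu_n,\mu)\le\Lambda(\mu)$.*

PROOF. By separability and monotone convergence we may replace $\mathscr L$ by a finite subset. Let $u^*$ be a random maximizer, and let $(e_b)$ be an orthonormal basis of the span of the functions $\Pi_Eu$. The random variables $Z_b=\mathbb G_n(e_b)$ are orthonormal. By Bessel's inequality, $F_b(x)=\mathbb E[Z_bu^*(x)]$ defines a 1-Lipschitz map. Finally, $\mathbb E\,\mathbb G_n(\Pi_Eu^*)=\sum_b\int e_bF_b\,d\mu$. □

**LEMMA 2.5.** *If $X$ is integrable, then $\mathbb E\Lambda(\mu_n)\le C\sqrt n\,\mathbb Ed_1(\mu_n,\mu)$.*

PROOF. Fix $x_1,\dots,x_n$ and put $\nu=\sum\delta_{x_i}$. Let $\theta_i$ be independent and centered with variance $s^2$. The preceding argument, with a basis $(e_b)$ of $L_2(\nu)$ and $Z_b=s^{-1}\sum_i\theta_ie_b(x_i)$, gives $\mathbb E\|\sum\theta_i\delta_{x_i}\|\le sT(\nu)$.

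Split independent standard normal variables $g_i$ according to whether $|g_i|\le a$. By Theorem 2.3 and the contraction principle, for independent random signs $\sigma_i$,

$$cT(\nu)\le\mathbb E\Big\|\sum g_i\delta_{x_i}\Big\|\le a\,\mathbb E\Big\|\sum\sigma_i\delta_{x_i}\Big\|+\big(\mathbb Eg_1^21_{|g_1|>a}\big)^{1/2}T(\nu).$$

A large universal $a$ yields $T(\nu)\le C\mathbb E\|\sum\sigma_i\delta_{x_i}\|$.

We may assume $\mathbb EX=0$. Taking $G=\sum_b(F_b-F_b(0))e_b$ shows that $\Lambda(\mu_n)\le T(\mu_n)=T(n\mu_n)/\sqrt n$. By symmetrization,

$$\sqrt n\,\mathbb E\Lambda(\mu_n)\le C\,\mathbb E\Big\|\sum\sigma_i\delta_{X_i}\Big\|\le Cn\,\mathbb Ed_1(\mu_n,\mu)+C\sqrt n\,\mathbb E|X|.$$

The Marcinkiewicz–Zygmund inequality gives $\sqrt n\,\mathbb E|X|\le C\mathbb E|\sum X_i|$. Linear test functions give $|\sum X_i|\le n\,d_1(\mu_n,\mu)$. □

If $\mathbb E|X|^2<\infty$, the law of large numbers for each fixed $F$ and Fatou's lemma give

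$$\Lambda(\mu)\le\liminf_n\mathbb E\Lambda(\mu_n).\tag{2.2}$$

Under the same assumption, the Efron–Stein inequality gives

$$\operatorname{Var}\big(\sqrt n\,d_1(\mu_n,\mu)\big)\le\mathbb E|X-\mathbb EX|^2.\tag{2.3}$$

PROOF OF THEOREM 2.1. Assume (a). Given $\varepsilon>0$, choose a finite-dimensional $E$ with $\Lambda(E)^2\ge\Lambda(\mu)^2-\varepsilon^2$. Let $E'$ be its orthogonal complement in $L_2^0(\mu)$. If $F$ and $F'$ are 1-Lipschitz, so is $(F\cos t,F'\sin t)$. Hence $\Lambda(E)^2+\Lambda(E')^2\le\Lambda(\mu)^2$, and $\Lambda(E')\le\varepsilon$. By Lemma 2.4,

$$\sup_n\mathbb E\|\mathbb G_n-\mathbb G_n\circ\Pi_E\|\le\varepsilon.$$

The finite-dimensional central limit theorem applies to $\mathbb G_n\circ\Pi_E$, and (b) follows [Ledoux and Talagrand (1991), Section 10.1].

Clearly (b) implies convergence in law of the norms, and hence (c).

Assume (c). Then $n^{-1/2}\sum(X_i-\mathbb EX)$ is stochastically bounded, so $\mathbb E|X|^2<\infty$ by the classical converse to the central limit theorem. By (2.3), the means of $\sqrt n\,d_1(\mu_n,\mu)$ are bounded. Lemma 2.5 and (2.2) now give (a).

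Uniform integrability follows from (2.3). The bounds on the limiting mean follow from the two lemmas and (2.2). □

PROOF OF THEOREM 2.2. Couple each $X_i$ optimally with $Y_i\sim\nu$, independently in $i$. The triangle inequality and Lemma 2.4 give

$$\mathbb Ed_1(\mu_n,\mu)\le2d_1(\mu,\nu)+\Lambda(\nu)/\sqrt n.$$

For the lower bound, take $\nu=\mu_n$ in the definition of $\rho_n$, take expectations, and apply Lemma 2.5. □

REMARK 2.1. Let $\nu$ have finitely many atoms, with masses $\nu_x$. Put conductances $\kappa_{xy}\ge0$ on the pairs of atoms, forming a connected network with effective resistances $R_\kappa(x,y)$. Then

$$\Lambda(\nu)^2=\inf_\kappa\Big(\sum_{\{x,y\}}\kappa_{xy}|x-y|^2\Big)\Big(\sum_{\{x,y\}}\nu_x\nu_yR_\kappa(x,y)\Big).\tag{2.4}$$

Indeed, by Kirszbraun's theorem it suffices to define $F$ on the atoms. With a fixed basis $(e_b)$, (2.1) maximizes a linear function under the strictly feasible constraints $|F(x)-F(y)|^2\le|x-y|^2$. The Lagrange dual, with multipliers $\kappa_{xy}$, minimizes the first factor in (2.4) plus one quarter of the second. Optimizing over multiples of $\kappa$ gives (2.4).

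REMARK 2.2. If $\mathbb E|X|^2<\infty$ and $\Lambda(\mu)=\infty$, then $\sqrt n\,\mathbb Ed_1(\mu_n,\mu)\to\infty$ by (2.2) and Lemma 2.5. By (2.3), $d_1(\mu_n,\mu)/\mathbb Ed_1(\mu_n,\mu)\to1$ in probability. This is the planar, finite variance analogue of Corollary 4.4 of del Barrio, Giné and Matrán (1999).

## 3. The main inequality I: preliminary estimates

In this section and in Proposition 4.1, $\mu$ is a probability measure with finite support in $[0,1)^2$. We write $S=S(\mu)$, $T=T(\mu)$ and $H=L_2(\mu)\oplus\mathbb R^2$. For linear maps $|\cdot|$ is the Hilbert–Schmidt norm, and for sets it is area.

Let $M$ be the centered Hardy–Littlewood maximal operator. Its weak type inequality implies, for a finite measure $m$ and a Borel set $E$,

$$\int_E\sqrt{Mm}\,dx\le C\sqrt{m(\mathbb R^2)|E|}.\tag{3.1}$$

Cut $[0,1)^2$ into the triangles $\{x_2\le x_1\}$ and $\{x_2>x_1\}$, and cut every dyadic square of side $2^{-k}$ in the same way. This gives nested partitions $\mathcal D_k$ of the plane. For $\Delta\in\mathcal D_k$, let $x_\Delta$ be the vertex at the right angle, and let $B_\Delta$ be the disc with center $x_\Delta$ and radius $3\cdot2^{-k}$. Then $\Delta'\subset\Delta$ implies $B_{\Delta'}\subset B_\Delta$.

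Put $w(\Delta)=\sqrt{\mu(\Delta)|\Delta|}$. The sum of $w$ over $\mathcal D_k$ lies between $D_k/\sqrt2$ and $D_k\le1$. For disjoint subtriangles of a triangle $R$, with union $E$, the Cauchy–Schwarz inequality gives

$$\sum w(\Delta)\le w(R)\sqrt{|E|/|R|}.\tag{3.2}$$

Let $I_kG$ be the map that agrees with $G$ at the vertices of $\mathcal D_k$ and is affine on each triangle. If $G$ is 1-Lipschitz, then $I_kG$ is $C$-Lipschitz and $|G-I_kG|\le C2^{-k}$.

A *block* is a pair $(\Delta,k')$ with $\Delta\in\mathcal D_k$ and $k'>k$. Its *children* are the triangles of $\mathcal D_{k'}$ contained in $\Delta$. Its *projection* $\Pi$ is the orthogonal projection of $H$ onto the functions in $L_2(\mu)$ that vanish off $\Delta$, are constant on each child and have integral zero.

**LEMMA 3.1.** *Let $(\Delta,k')$ be a block and let $G:\Delta\to H$.*

(a) $|\operatorname{tr}\Pi G|\le C2^{k'}\sup_\Delta|G|\;w(\Delta)$.

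(b) *If $G$ is 1-Lipschitz with values in an affine plane, then $|\operatorname{tr}\Pi G|\le Cw(\Delta)$.*

(c) *Let $v$ be a random continuous function, affine on each triangle of $\mathcal D_{k'}$ and vanishing off a fixed compact set. With $\mu_\Delta=\mu|_\Delta$,*

$$|\mathbb E\xi(1_\Delta v)|\le C\sqrt{k'-k}\int(\mathbb E|\nabla v|^2)^{1/2}\sqrt{M\mu_\Delta}\,dx.$$

(d) *Let $2^{k-k'}\le\delta\le1$. Suppose $G$ is 1-Lipschitz, $|G|\le\delta2^{-k}$, and $G=0$ at distance at least $\delta2^{-k}$ from $\partial\Delta$. Then*

$$|\operatorname{tr}\Pi G|\le C\big(1+\sqrt{\delta(k'-k)}\big)w(\Delta).$$

(e) *If $G$ is 1-Lipschitz, then $|\operatorname{tr}\Pi G|\le C\sqrt{k'-k}\;w(\Delta)$.*

PROOF. (a) An orthonormal basis of the range of $\Pi$ satisfies $\sum_ee(x)^2\le1/\mu(\Delta')$ on a child $\Delta'$ of positive mass. Hence $|\operatorname{tr}\Pi G|\le\sup|G|\sum_{\Delta'}\sqrt{\mu(\Delta')}$. Now use (3.2).

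(b) Constant maps contribute zero. We may thus assume $G=G_1v_1+G_2v_2$, with orthonormal $v_i$ and $|G_i|\le2^{-k}$. Then $\operatorname{tr}\Pi G=\sum_i\int_\Delta G_i\,\Pi v_i\,d\mu$, which is at most $2^{1-k}\sqrt{\mu(\Delta)}$ in absolute value.

(c) We have

$$v(y)=\sum_{\Delta'\in\mathcal D_{k'}}\nabla v|_{\Delta'}\cdot\psi_{\Delta'}(y),\qquad\psi_{\Delta'}(y)=\frac1{2\pi}\int_{\Delta'}\frac{y-x}{|y-x|^2}\,dx.$$

For every $x\in\Delta'$, $|\psi_{\Delta'}(y)|\le C|\Delta'|/(|x-y|+2^{-k'})$. As $y$ ranges over $\Delta$, the denominator meets at most $C(k'-k)$ intervals $[2^l,2^{l+1})$. Therefore

$$\mathbb E|\xi(1_\Delta\psi_{\Delta'})|^2=\int_\Delta|\psi_{\Delta'}|^2\,d\mu\le C|\Delta'|^2(k'-k)M\mu_\Delta(x).$$

Apply the Cauchy–Schwarz inequality to each term.

(d) Extend $G$ to the plane as $G(\pi x)(1-2^k\operatorname{dist}(x,\Delta)/\delta)^+$, where $\pi$ is the nearest point map onto the closure of $\Delta$. The extension is 2-Lipschitz, and $I_{k'}G$ is supported in a set of area at most $C\delta|\Delta|$. Apply (a) to $G-I_{k'}G$. Apply (c) and (3.1) to $v=\langle\Pi I_{k'}G,g\rangle$, for which $\mathbb E\xi(1_\Delta v)=\operatorname{tr}\Pi I_{k'}G$.

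(e) Apply (d) to $G-G(x_\Delta)$ with $\delta=1$. □

**LEMMA 3.2.** *For all $k\ge1$, $\sqrt k\,D_k\le C(T+1)$.*

PROOF. Put $r=2^{-k}$. For an atom $y\in\Delta\in\mathcal D_k$ let $a(y)=(k\mu(\Delta)/|\Delta|)^{-1/2}$, and define

$$G(x)(y)=a(y)\log\frac{|y|+r}{|x-y|+r}.$$

Then $G(0)=0$. Moreover $G$ is $C$-Lipschitz, because for every $x$

$$\int\frac{a(y)^2\,d\mu(y)}{(|x-y|+r)^2}\le\frac Ck\int_{[0,1]^2}\frac{dy}{(|x-y|+r)^2}\le C.$$

Its trace is $k\log2\int a\,d\mu+\int a(y)\log(|y|+r)\,d\mu(y)$. The first term is at least $c\sqrt kD_k$. The second is bounded, by the Cauchy–Schwarz inequality and the last display with $x=0$. □

For a 2-Lipschitz map $F:\mathbb R^2\to H$, obtain $F_k$ by averaging $F$ over discs of radius $2^{-k}$ and then applying $I_k$. Then $F_k$ is $C$-Lipschitz and $|F-F_k|\le C2^{-k}$. Let $A_\Delta:\mathbb R^2\to H$ be its derivative on $\Delta\in\mathcal D_k$. The columns of $A_\Delta$ are averages of the partial derivatives of $F$ over $B_\Delta$, with densities at most $C/|\Delta|$. So, for any orthogonal projection $\Pi$,

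$$|\Delta|\,|\Pi A_\Delta|^2\le C\int_{B_\Delta}|\Pi\nabla F|^2.\tag{3.3}$$

Call $\Delta$ *$\varepsilon$-flat* if $|F-F_k|\le\varepsilon2^{-k}$ on $\Delta$. The next lemma is a form of the estimate of Dorronsoro (1985).

**LEMMA 3.3.** *Let $0<\varepsilon\le1$. The areas of the subtriangles of $R$, of all levels, that are not $\varepsilon$-flat add up to at most $C\varepsilon^{-4}|R|$.*

PROOF. The operator $F\mapsto F_k$ is bounded on $L_2(dx)$ and reproduces affine maps. Also $F_k|_\Delta$ depends only on $F|_{B_\Delta}$. By the Poincaré inequality,

$$\|F-F_k\|_2\le C\min(\|F\|_2,\ 4^{-k}\|\nabla^2F\|_2).$$

Splitting $F$ at frequency $2^k$ and using Plancherel's theorem, we get $\sum_k4^k\|F-F_k\|_2^2\le C\|\nabla F\|_2^2$ for compactly supported $F$. Apply this to $F-F(x_R)$, multiplied by a cutoff that equals 1 on $B_R$ and vanishes off the doubled disc. We obtain

$$\sum_k\ \sum_{\Delta\in\mathcal D_k,\ \Delta\subset R}4^k\int_\Delta|F-F_k|^2\le C|R|.$$

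Since $F-F_k$ is $C$-Lipschitz, a triangle that is not $\varepsilon$-flat contributes at least $c\varepsilon^4|\Delta|$. □

The last lemma averages the classical Lipschitz truncation [Acerbi and Fusco (1984)] over $j$ thresholds. Its purpose is the factor $1/j$ in (3.5).

**LEMMA 3.4.** *Let $f$ be a continuous real function, affine on each triangle of $\mathcal D_{k'}$ and vanishing off a bounded open convex set $O$. On each triangle let $h$ be the largest value of $M|\nabla f|$ at its three vertices. Then $\int h^2\le C\int|\nabla f|^2$.*

*For each $j\ge1$ there is a continuous function $V$, affine on each triangle and zero at the vertices outside $O$, which is an odd measurable function of $f$ and satisfies, on each triangle,*

$$|\nabla V|\le C2^{-j},\qquad|\nabla V-\nabla f|\le C4^jh^2,\tag{3.4}$$

$$|\nabla V-\theta\nabla f|\le C\,\frac{h\wedge1}{j}\quad\text{for some }\theta\in[0,1].\tag{3.5}$$

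PROOF. Since $|\nabla f|$ is constant on triangles, comparison of discs gives $c|\nabla f|\le h\le CM|\nabla f|$. The maximal theorem gives the first assertion.

The mean of $|f-f(x)|$ over a disc of radius $\rho$ centered at $x$ is at most $C\rho M|\nabla f|(x)$. Consequently

$$|f(x)-f(y)|\le C|x-y|\big(M|\nabla f|(x)+M|\nabla f|(y)\big).$$

Also $|f(x)|\le C\operatorname{dist}(x,O^c)M|\nabla f|(x)$, since $O^c$ contains a half-plane at that distance from $x$. Thus $f$ is $Ct$-Lipschitz on $\{M|\nabla f|\le t\}\cup O^c$.

Restrict $f$ to the vertices in this set, and let $f^t$ be the mean of its largest and smallest $Ct$-Lipschitz extensions. Define

$$V=\frac1j\sum_tI_{k'}f^t,\qquad t=2^{-j-1},\dots,2^{-2j}.$$

On a given triangle, $I_{k'}f^t=f$ if $t\ge h$, and $|\nabla I_{k'}f^t|\le Ct$ in all cases. This gives the first bound in (3.4). It also gives (3.5), with $\theta$ the proportion of thresholds $t\ge h$. Finally, $\nabla V-\nabla f$ vanishes if $h\le4^{-j}$ and has norm at most $Ch$ otherwise. □

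## 4. The main inequality II: construction of a Lipschitz function

**PROPOSITION 4.1.** *If $\mu$ is a probability measure with finite support in $[0,1)^2$, then $T\le C(S+1)$.*

PROOF. Choose a 1-Lipschitz $F^0$ with $F^0(0)=0$ and $\operatorname{tr}F^0=T$. Put $F(x)=(F^0(x),x)\in H$, and let $\iota q=(0,q)$ for $q\in\mathbb R^2$. Let $P_\Delta$ be the orthogonal projection onto the two-dimensional range of $A_\Delta$, and let $P_\Delta^\perp$ be the complementary projection.

Both $(\nabla F)^*\iota$ and $A_\Delta^*\iota$ are the identity of $\mathbb R^2$, and $A_\Delta^*A_\Delta$ dominates the identity. Since $P_\Delta=A_\Delta(A_\Delta^*A_\Delta)^{-1}A_\Delta^*$, it follows that

$$P_\Delta\,\iota A_\Delta^*=P_\Delta,\qquad|\Pi P_\Delta|\le|\Pi A_\Delta|\tag{4.1}$$

for every orthogonal projection $\Pi$.

*Choice of levels.* For $j\ge1$ put

$$N=2^{8j},\qquad\delta=N^{-2},\qquad\varepsilon=N^{-4},\qquad\ell=N^{18},$$

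and define $m_1=1$, $m_{j+1}=m_j+(2N+2)\ell$. The levels from $m_j$ to $m_{j+1}$ form *epoch $j$*. For $j\ge2$ we have $N\ell\le Cm_j$, so Lemma 3.2 gives

$$\sqrt{N\ell}\sum_{R\in\mathcal D_{m_j}}w(R)\le C(T+1).\tag{4.2}$$

We use only the epochs $j\ge j_0$, where $j_0\ge2$ is a universal constant chosen at the end. Until then, no constant depends on $j_0$.

Fix $R\in\mathcal D_{m_j}$ in the unit square. By Lemma 3.3, for $0\le i\le N$ we can choose a level

$$k_i\in\big(m_j+2i\ell,\ m_j+(2i+1)\ell\big]$$

at which the subtriangles of $R$ that are not $\varepsilon$-flat have total area at most $CN^{-2}|R|$. These levels may depend on $R$. The subtriangles of $R$ at level $k_i$ are said to be of *stage $i$*.

The blocks of epoch $j$ in $R$ are:

- the block $(R,k_0)$;
- the blocks $(\Delta,k_{i+1})$, for $\Delta$ of stage $i<N$;
- the blocks $(\Delta,m_{j+1})$, for $\Delta$ of stage $N$.

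Each spans at most $3\ell$ levels. Write $\Pi_\Delta$ for the projection of the block based at $\Delta$.

Over all epochs, these projections are mutually orthogonal. Together with the functions constant on the triangles of $\mathcal D_{m_{j_0}}$, their ranges span $L_2(\mu)$. As $\mu$ has finite support, finitely many epochs suffice, and we discard the later ones. The functions constant on the triangles of $\mathcal D_0$ contribute at most $C$ to the trace. Applying Lemma 3.1(e) between levels $0$ and $m_{j_0}$, we get

$$T\le C\sqrt{m_{j_0}}+\sum_\Delta\operatorname{tr}\Pi_\Delta F.\tag{4.3}$$

*The function attached to a block.* Let $\Delta$ be $\varepsilon$-flat and of stage $i<N$. Write $k=k_i$ and $k'=k_{i+1}$, so that $2^{k-k'}\le2^{-\ell}\le\varepsilon$. Put

$$s(x)=\frac{\operatorname{dist}(x,\Delta^c)}{\delta2^{-k}},\qquad\eta=s\wedge1,\qquad\zeta=(s-2)^+\wedge1,$$

$$G=P_\Delta^\perp(F_{k'}-F_k),\qquad f=\langle I_{k'}(\zeta G),\Pi_\Delta g\rangle.$$

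The map $G$ is $C$-Lipschitz, and $|G|\le C\varepsilon2^{-k}$ on $\Delta$. Call a child $\Delta'$ *inner* if $s\ge3$ on it. Since $P_\Delta^\perp A_\Delta=0$,

$$\nabla f=A_{\Delta'}^*P_\Delta^\perp\Pi_\Delta g\quad\text{on an inner child }\Delta'.\tag{4.4}$$

On an arbitrary child, the variation of $\zeta$ contributes at most $C\varepsilon/\delta$ to the derivative of $I_{k'}(\zeta G)$. Hence, by (4.1),

$$\mathbb E|\nabla f|^2\le C\big(|\Pi_\Delta A_{\Delta'}|^2+|\Pi_\Delta A_\Delta|^2+N^{-4}\big)\le C.\tag{4.5}$$

Apply Lemma 3.4 to $f$, with $O=\{s>3/2\}$ and the present $j$. Call the result $V_\Delta$. It vanishes off $\Delta$ and is an odd function of $\Pi_\Delta g$. Moreover $\eta=1$ on every child on which $\nabla V_\Delta\ne0$.

For each child put $b(\Delta')=(\mathbb Eh^2)\wedge1$, with $h$ evaluated on $\Delta'$. By Lemma 3.4, (4.5) and (3.3),

$$\sum_{\Delta'\text{ child of }\Delta}b(\Delta')|\Delta'|\le C\int_{B_\Delta}|\Pi_\Delta\nabla F|^2+CN^{-4}|\Delta|.\tag{4.6}$$

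If $\Delta$ is not $\varepsilon$-flat, put $b=0$ on its children.

*Live triangles.* A triangle of stage $0$ is *live* if it is $\varepsilon$-flat. A triangle of stage $i$, $1\le i<N$, is live if the following three conditions hold:

- it is $\varepsilon$-flat;
- it is an inner child of a live triangle;
- the values of $b$ on the triangles of stages $1,\dots,i$ containing it add up to at most $\sqrt j$.

No other triangle is live. A maximal triangle of stage less than $N$ that is not live is called *stopped*. All these notions are deterministic.

CLAIM 4.1.1. *The stopped triangles of epoch $j$ in $R$ have total area at most $Ce^{-c\sqrt j}|R|$.*

PROOF. Those that are not flat or not inner have area at most $CN(N^{-2}+\delta)|R|\le C|R|/N$.

For the third condition, orthogonality gives $\sum_\Delta|\Pi_\Delta\nabla F|^2\le|\nabla F|^2\le4$. Summing (4.6), we find for each stage triangle $\Delta_0$ that

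$$\sum_{\Delta'\subsetneq\Delta_0}b(\Delta')|\Delta'|\le C_1|\Delta_0|,$$

where the sum is over the stage triangles of this epoch. By Markov's inequality, the sum of $b$ along the strict descendants of $\Delta_0$ exceeds $2C_1$ on at most half of its area. Repeat the argument inside the triangles where this first happens. Since $b\le1$, the total exceeds $r(2C_1+1)$ on an area at most $2^{-r}|R|$, for every integer $r\ge1$. □

*The construction.* Let $\lambda\ge1$ be a constant, fixed below. We attach a random vector $\beta_\Delta\in H$ to the base and to the children of every block, starting with $\beta=0$ at level $m_{j_0}$. If $\Delta$ is not live, its children inherit $\beta_\Delta$.

If $\Delta$ is live, let $\chi_\Delta=1$ when both $|P_\Delta\beta_\Delta|\le\lambda$ and $\mathbb E\xi(V_\Delta)>0$, and let $\chi_\Delta=0$ otherwise. For each child $\Delta'$ put

$$K_{\Delta'}=\mathrm{Id}-\eta(x_{\Delta'})P_\Delta^\perp,\qquad\beta_{\Delta'}=K_{\Delta'}\beta_\Delta+\chi_\Delta\,\iota\nabla V_\Delta|_{\Delta'}.\tag{4.7}$$

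Each $K_{\Delta'}$ is a deterministic contraction. Finally define

$$p_\Delta=\eta\,\langle P_\Delta^\perp\beta_\Delta,F-F_k\rangle,\qquad U=\sum_{\Delta\text{ live}}(\chi_\Delta V_\Delta-p_\Delta).$$

The variables $\beta_\Delta$ and $\chi_\Delta$ depend only on the vectors $\Pi_{\tilde\Delta}g$ with $\tilde\Delta\supsetneq\Delta$. They are therefore independent of $\Pi_\Delta g$.

CLAIM 4.1.2. *For every live $\Delta$, $\mathbb E|P_\Delta\beta_\Delta|^2\le C_2$, where $C_2$ does not depend on $\lambda$.*

PROOF. Let $\Delta_1\supset\dots\supset\Delta_{r+1}=\Delta$ be the live triangles containing $\Delta$, over all epochs. For $i\le r$, let $K_i$ and $q_i$ be the values of $K$ and $\nabla V_{\Delta_i}$ on the child of $\Delta_i$ that contains $\Delta$. Put $\Gamma_i=P_\Delta K_r\cdots K_{i+1}$. Then

$$|\Gamma_0|\le\dots\le|\Gamma_r|=|P_\Delta|=\sqrt2,\qquad P_\Delta\beta_\Delta=\sum_{i\le r}\chi_{\Delta_i}\Gamma_i\iota q_i.$$

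Since $q_i$ is an odd function of $\Pi_{\Delta_i}g$, the summands are martingale differences. Hence

$$\mathbb E|P_\Delta\beta_\Delta|^2\le\sum_{i\le r}\mathbb E|\Gamma_i\iota q_i|^2.$$

Call $i$ *regular* if $i<r$ and $\Delta_i,\Delta_{i+1},\Delta_{i+2}$ belong to the same epoch. Epoch $j$ has at most two other indices, and by (3.4) each contributes at most $C4^{-j}$.

If $i$ is regular, then $\Delta_{i+1}$ and $\Delta_{i+2}$ are successive inner children. Thus $K_i=P_{\Delta_i}$ and $K_{i+1}=P_{\Delta_{i+1}}$. By (3.5) and (4.4),

$$q_i=\theta A_{\Delta_{i+1}}^*\gamma+z,\qquad\gamma=P_{\Delta_i}^\perp\Pi_{\Delta_i}g,\qquad\mathbb E|z|^2\le Cb(\Delta_{i+1})/j^2,$$

with a random $\theta\in[0,1]$. The rightmost factor of $\Gamma_i$ is $P_{\Delta_{i+1}}$, so (4.1) gives $\Gamma_i\iota A^*_{\Delta_{i+1}}\gamma=\Gamma_i\gamma$. Moreover,

$$\mathbb E|\Gamma_i\gamma|^2\le|\Gamma_iP_{\Delta_i}^\perp|^2=|\Gamma_i|^2-|\Gamma_{i-1}|^2.$$

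These differences add up to at most 2. Within epoch $j$, the values $b(\Delta_{i+1})$ for regular $i$ add up to at most $\sqrt j$. Therefore

$$\mathbb E|P_\Delta\beta_\Delta|^2\le4+C\sum_j\big(j^{-3/2}+4^{-j}\big).\qquad\square$$

Fix $\lambda=\sqrt{2C_2}$. Then $\Pr\{|P_\Delta\beta_\Delta|\le\lambda\}\ge1/2$ for every live $\Delta$.

CLAIM 4.1.3. *For every value of $g$, $U(0)=0$ and $U$ is $C$-Lipschitz.*

PROOF. If the last term in (4.7) is nonzero, then $K_{\Delta'}=P_\Delta$ and $|P_\Delta\beta_\Delta|\le\lambda$, so $|\beta_{\Delta'}|\le\lambda+C$. Otherwise $|\beta_{\Delta'}|\le|\beta_\Delta|$. Thus all the vectors $\beta$ have norm at most $C$.

Each summand of $U$ is Lipschitz and vanishes off the interior of its triangle, so $U(0)=0$. Using $A_\Delta^*P_\Delta^\perp=0$, we have almost everywhere on a child $\Delta'$ of a live $\Delta$

$$\begin{aligned}&\nabla(\chi_\Delta V_\Delta-p_\Delta)-(\nabla F)^*(\beta_{\Delta'}-\beta_\Delta)\\&\qquad=(\eta(x_{\Delta'})-\eta)(\nabla F)^*P_\Delta^\perp\beta_\Delta-\langle P_\Delta^\perp\beta_\Delta,F-F_k\rangle\nabla\eta.\end{aligned}$$

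By flatness, the right side has norm at most $C(2^{k-k'}+\varepsilon)/\delta\le CN^{-2}$. A point lies in at most $N$ live triangles of epoch $j$, and the increments of $\beta$ telescope. Hence $|\nabla U|\le C+C\sum_j2^{-8j}$ almost everywhere. □

CLAIM 4.1.4. *We have $\mathbb E\xi(U)\ge\frac12\sum_{\Delta\text{ live}}\mathbb E\xi(V_\Delta)-C$.*

PROOF. The pair $(\chi_\Delta,g-\Pi_\Delta g)$ is independent of $\Pi_\Delta g$, and $V_\Delta$ is an odd function of $\Pi_\Delta g$. Hence

$$\mathbb E\xi(\chi_\Delta V_\Delta)=\mathbb E\chi_\Delta\cdot\mathbb E\xi(V_\Delta)\ge\tfrac12\mathbb E\xi(V_\Delta).$$

Let $\bar g$ be the projection of $g$ onto the functions constant on the triangles of $\mathcal D_k$, where $k$ is the level of $\Delta$. The function $p_\Delta$ depends only on $\bar g$, and $|p_\Delta|\le C\varepsilon2^{-k}$. Thus

$$|\mathbb E\xi(p_\Delta)|=\Big|\mathbb E\int_\Delta p_\Delta\,\bar g\,d\mu\Big|\le C\varepsilon2^{-k}\sqrt{\mu(\Delta)}\le C\varepsilon w(\Delta).$$

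By (3.2), these terms add up to at most $CN\varepsilon$ in epoch $j$, which is summable in $j$. □

CLAIM 4.1.5. *With both sums restricted to the blocks of epoch $j$ in $R$,*

$$\Big|\sum_\Delta\operatorname{tr}\Pi_\Delta F-\sum_{\Delta\text{ live}}\mathbb E\xi(V_\Delta)\Big|\le Ce^{-c\sqrt j}\sqrt{N\ell}\;w(R).$$

PROOF. First consider the blocks that are not live. By Lemma 3.1(e) and (3.2), the block $(R,k_0)$ and the blocks of stage $N$ contribute at most $C\sqrt\ell\,w(R)$. Inside a stopped triangle $\Delta$, the projections of the stages less than $N$ add up to the projection of $(\Delta,k_N)$. They contribute at most $C\sqrt{N\ell}\,w(\Delta)$. By (3.2) and Claim 4.1.1, their total is within the stated bound.

Next let $\Delta$ be live. Then $\mathbb E\xi(f)=\operatorname{tr}\Pi_\Delta I_{k'}(\zeta G)$. On $\Delta$ write

$$F-I_{k'}(\zeta G)=(F-F_{k'})+\big[F_k+P_\Delta(F_{k'}-F_k)\big]+(1-\zeta)G+\big[\zeta G-I_{k'}(\zeta G)\big].$$

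Lemma 3.1(a) applies to the first and fourth terms. Part (b) applies to the second, which takes values in a translate of the range of $A_\Delta$. Part (d), with $3\delta$ in place of $\delta$, applies to the third. Hence

$$|\operatorname{tr}\Pi_\Delta F-\mathbb E\xi(f)|\le C\sqrt{\delta\ell}\,w(\Delta).$$

Over the $N$ stages, these errors add up to at most $C\sqrt\ell\,w(R)$.

It remains to replace $f$ by $V_\Delta$. On a child $\Delta'$, $h$ is a seminorm of a Gaussian vector, so $\mathbb Eh^4\le C(\mathbb Eh^2)^2$ [Ledoux and Talagrand (1991), Section 3.1]. By (3.4) and (4.5),

$$\big(\mathbb E|\nabla(V_\Delta-f)|^2\big)^{1/2}\le C\min(4^j\mathbb Eh^2,1)\le C4^jb(\Delta').$$

At each point of $R$, the values of $b$ on the children of live triangles add up to at most $\sqrt j+1$. Lemma 3.1(c) and (3.1) now give

$$\sum_{\Delta\text{ live}}|\mathbb E\xi(V_\Delta-f)|\le C4^j\sqrt{j\ell}\int_R\sqrt{M\mu_R}\,dx\le C4^j\sqrt{j\ell}\;w(R).$$

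Since $\sqrt N=16^j$, the claim follows. □

By Claim 4.1.3, $\mathbb E\xi(U)\le CS$. Combining this with Claims 4.1.4 and 4.1.5, (4.2) and (4.3), we obtain

$$T\le CS+C\sqrt{m_{j_0}}+C(T+1)\sum_{j\ge j_0}e^{-c\sqrt j}.$$

Choose $j_0$ so that the last term is at most $(T+1)/2$. This proves Proposition 4.1. □

PROOF OF THEOREM 2.3. An atom at the origin affects neither $S$ nor $T$. Let $\mu_l$ be the restriction of $\mu$ to the annulus $\{2^l\le|x|<2^{l+1}\}$, $l\in\mathbb Z$, and let $a_l$ be its mass.

Both $S$ and $T$ scale as length times the square root of mass. Translating $\mu_l$ by a vector $z$ changes each of them by at most $|z|\sqrt{a_l}$. So Proposition 4.1 gives

$$T(\mu_l)\le C\big(S(\mu_l)+2^l\sqrt{a_l}\big)\le CS(\mu_l),$$

where the last step uses the test functions $\pm|x|$. Also $T(\mu)\le\sum_lT(\mu_l)$.

Let $u_l\in\mathscr L$ be a maximizer for the noise on the $l$th annulus, chosen as a function of that noise alone. Let $0\le\phi_l\le1$ be a $C2^{-l}$-Lipschitz cutoff, equal to 1 on the annulus and supported in $\{2^{l-1}\le|x|\le2^{l+2}\}$. Since $|u_l(x)|\le|x|$, the function $u=\sum_l\phi_lu_l$ is $C$-Lipschitz. The noises on different annuli are independent, so

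$$\sum_lS(\mu_l)=\mathbb E\xi(u)\le CS(\mu).\qquad\square$$

## 5. Explicit conditions and an example

The estimates of Section 3 improve the sufficient condition in Theorem 1.1(c).

**COROLLARY 5.1.** *For a probability measure $\mu$ on $[0,1)^2$ and integers $0=n_0<n_1<\cdots$,*

$$c\sup_k\sqrt k\,D_k(\mu)-C\le\Lambda(\mu)\le C\sum_{j\ge0}\sqrt{n_{j+1}-n_j}\;D_{n_j}(\mu).\tag{5.1}$$

*In particular, the conditions of Theorem 2.1 hold if $\sum_{k\ge1}D_k/\sqrt k<\infty$, and only if $\sup_k\sqrt kD_k<\infty$.*

PROOF. For finitely supported $\mu$ we have $\Lambda\le T\le\Lambda+C$, and (5.1) follows from Lemmas 3.2 and 3.1(e). Apply this to $\mu_n$. The upper bound passes to $\mu$ by (2.2), since $\mathbb ED_k(\mu_n)\le D_k(\mu)$. The lower bound passes because $\mathbb ED_k(\mu_n)\to D_k(\mu)$, while $\mathbb E\Lambda(\mu_n)\le C\Lambda(\mu)$ by Lemmas 2.4 and 2.5. For the sufficient condition take $n_j=2^j$, $j\ge1$. □

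Between these two conditions, the position of the mass matters. Fix $\alpha>0$, and put $n_0=0$ and

$$n_{j+1}-n_j=L_j=\lceil2^j(j+1)^{-2\alpha}\rceil.$$

Let the binary digits of the two coordinates of $X$ be independent and fair, except that for each $j\ge1$ the $n_j$th digit of one coordinate is forced to be zero. Call the law $\mu'$ if this is always the first coordinate, and $\mu''$ if the two coordinates alternate.

For $n_j\le k<n_{j+1}$, both laws give equal masses to exactly $4^k2^{-j}$ dyadic squares of level $k$. Thus $D_k(\mu')=D_k(\mu'')=2^{-j/2}$.

**THEOREM 5.2.** *The conditions of Theorem 2.1 hold for $\mu'$ if and only if $\alpha>3/4$, and for $\mu''$ if and only if $\alpha>1$.*

PROOF. *Sufficiency.* For $\mu''$ use (5.1).

The law $\mu'$ is the product of a law $\nu$ and Lebesgue measure. Take the product of the Haar basis of $L_2(\nu)$ with the cosine basis of $L_2[0,1]$, whose frequencies we denote by $l\ge0$. By approximation and rotation of $F$, it suffices in (2.1) to consider finite sets of nonconstant elements $e_b$ of this basis.

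Put $z_b=\int e_bF_b\,d\mu'$. Integration by parts in the second variable gives

$$\sum_bl^2z_b^2\le\int|\partial_2F|^2\,d\mu'\le1.$$

In particular, the terms whose Haar factor is constant contribute at most $C$.

Let group $j$ consist of the terms whose Haar factor belongs to an interval $J$ of length $2^{-k}$, with $n_j\le k<n_{j+1}$. Then $\nu(J)=2^{j-k}$, and

$$z_b^2\le\nu(J)\,|J|\int_{J\times[0,1]}|\partial_1F_b|^2\,dx.$$

These intervals all lie in a set of length $2^{-j}$. Hence $\sum4^kz_b^2\le1$ within the group.

Put $\theta_j^2=4^{-j}+\sum_{\text{group }j}l^2z_b^2$, so that $\sum\theta_j^2\le C$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{\text{group }j}z_b\Big)^2\le2\sum_{k=n_j}^{n_{j+1}-1}2^{k-j}\sum_{l\ge0}\frac1{4^k+l^2/\theta_j^2}\le C2^{-j}(1+\theta_jL_j).$$

Thus $\sum_bz_b\le C+C\sum_j(j+1)^{-\alpha}\sqrt{\theta_j}$. By Hölder's inequality this is bounded uniformly in $F$ when $\alpha>3/4$.

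*Necessity.* For $\mu''$ put $\theta_j=1$. For $\mu'$ let $\theta_j$ be a power of 2 within a factor 2 of $1/(\sqrt j\log j)$. Consider large $j$, and $k$ in the middle third of $[n_j,n_{j+1}]$. There are $r_{jk}=4^k2^{-j}\theta_j$ dyadic rectangles $J\times J'$ of positive mass with $|J|=2^{-k}$ and $|J'|=2^{-k}/\theta_j$. They have equal masses.

For each side $J$ choose $0\le\phi_J\le1$, supported in $J$, equal to 1 on its middle half, and with $|\phi_J'|\le8/|J|$. Do the same for $J'$.

If the coordinate in question has forced digits, let the function vary only where the first forced digit after level $k$ equals 1. This set fills half of each quarter of the interval, so the choice is possible. All earlier forced digits vanish there. Consequently, in such a coordinate, the derivatives at any point are nonzero for at most two values of $j$.

Let $F$ have the components

$$2^{-k}L_j^{-1/2}\phi_J(x_1)\phi_{J'}(x_2),$$

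over all these rectangles, for a finite range of $j$. For both laws $|\partial_1F|^2\le C$. For $\mu''$ the same reasoning gives $|\partial_2F|^2\le C$, and for $\mu'$ we have $|\partial_2F|^2\le C\sum\theta_j^2\le C$. So $F$ is $C$-Lipschitz, and $F(0)=0$.

For fixed $(j,k)$, the $r_{jk}$ components are orthogonal in $L_2$ of the law, with norms at least $2^{-k-1}(L_jr_{jk})^{-1/2}$. The $r_{jk}$th singular value of $a\mapsto\langle a,F\rangle$ is therefore at least this number. The integers $r_{jk}$ at least double from each pair $(j,k)$ to the next. Hence the nuclear norm is at least

$$c\sum_{j,k}2^{-k}\sqrt{r_{jk}/L_j}\ge c\sum_j(j+1)^{-\alpha}\sqrt{\theta_j}.$$

Centering changes it by at most $|\mathbb EF(X)|\le C$. The series diverges for $\mu'$ if $\alpha\le3/4$, and for $\mu''$ if $\alpha\le1$. □

For $3/4<\alpha\le1$, the two laws have the same dyadic masses at every level, up to rearrangement, and exactly one of them satisfies the central limit theorem.

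## References

ACERBI, E. and FUSCO, N. (1984). Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.* **86** 125–145.

AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

AMBROSIO, L., STRA, F. and TREVISAN, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* **173** 433–477.

ARMEGIOIU, V., GOLDMAN, M., GROTTO, F. and TREVISAN, D. (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

BOBKOV, S. and LEDOUX, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261**.

DEL BARRIO, E., GINÉ, E. and MATRÁN, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

DORRONSORO, J. R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.* **95** 21–31.

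DUDLEY, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** 40–50.

FOURNIER, N. and GUILLIN, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162** 707–738.

GINÉ, E. and ZINN, J. (1986). Empirical processes indexed by Lipschitz functions. *Ann. Probab.* **14** 1329–1338.

HUNDRIESER, S., KLATT, M., MUNK, A. and STAUDT, T. (2024). A unifying approach to distributional limits for empirical optimal transport. *Bernoulli* **30**. arXiv:2202.12790.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

NAOR, A. and SCHECHTMAN, G. (2007). Planar earthmover is not in $L_1$. *SIAM J. Comput.* **37** 804–826.

TALAGRAND, M. (1992). The Ajtai–Komlós–Tusnády matching theorem for general measures. In *Probability in Banach Spaces* **8** 39–54. Birkhäuser, Boston.

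TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, Cham.

WEED, J. and BACH, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* **25** 2620–2648.
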